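# Limits of Follow-the-Leader for Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study DAGGER, the follow-the-leader (FTL) method for online imitation learning (OIL), with smooth convex losses and $d$ policy parameters. When the policy class contains the expert, Lavington, Vaswani and Schmidt (2022) bound its regret by $O(H)$, where $H$ is the effective horizon. They ask whether constant regret persists outside OIL. We show that it does exactly when $d\le3$. For $d\ge4$, the worst-case regret over $T$ rounds is $\Theta(T^{(d-3)/(d+1)})$ in online learning and $\Theta(\min\{T,H\}^{(d-3)/(d+1)})$ in OIL, with universal constants. The lower bounds hold for every tie-breaking rule once an arbitrarily small interpolation error is allowed. We also prove a maximal form of the be-the-leader lemma, which determines the cost of interpolation error up to one logarithmic factor. Finally, we obtain the tight rate for inexact updates.

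## 1 Introduction

In online imitation learning, an agent runs its current policy, asks an expert to label the visited states, and refits the policy. DAGGER (Ross et al., 2011) refits on all the data collected so far, which makes it an instance of FTL. The classical analysis of FTL gives logarithmic regret for strongly convex losses (Hazan et al., 2007). Without curvature, the regret can be linear even in one dimension (Shalev-Shwartz, 2012).

Neither result describes an expressive policy class, where the losses have flat directions but one parameter nearly minimizes all of them. Lavington et al. (2022) give two guarantees for this *interpolation* regime. First, if the class contains the expert, FTL has regret $O(H)$, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. Second, for smooth convex losses with total interpolation error $\mathcal E_T$, follow-the-regularized-leader (FTRL) has regret $O(1+\sqrt{\mathcal E_T})$.

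The second guarantee has no horizon factor, tolerates interpolation error, and does not need an underlying Markov decision process (MDP). We determine how much of it FTL can match under the same smoothness and convexity assumptions.

### 1.1 Contributions

Throughout, let
$$\alpha:=\max\Big\{0,\ \frac{d-3}{d+1}\Big\}.$$

**Online imitation learning.** When the class contains the expert, the worst-case regret of DAGGER is $\Theta(\min\{T,H\}^{\alpha})$ (Theorem 3.1). The horizon factor can therefore be removed for three parameters, but not for four. With about $\log_2H$ parameters, it cannot be improved at all.

**Online convex optimization.** For general smooth convex losses, the worst-case regret of FTL is of order $T^\alpha+d\,\mathcal E_T$, up to a factor $\log T$ in the second term (Theorem 4.1). This answers the question of Lavington et al. about extending their FTL result beyond OIL. For bounded losses we also prove $R(T)\le d\,\mathcal E_T+o(T)$, and show that the coefficient $d$ is exact (Theorem 4.3).

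**Inexact updates.** They also ask about inexact optimization. Under interpolation, solving each subproblem to accuracy $\delta$ gives worst-case regret $\Theta\big(T^\alpha+\delta^{4/(d+5)}T^{(d+1)/(d+5)}\big)$ (Theorem 4.4).

## 2 Problem Formulation

Consider an MDP with discount factor $\gamma\in(0,1)$, a fixed expert $\pi_e$, and policies $\pi_w$ indexed by $w\in\mathcal W\subset\mathbb R^d$. Let $D$ be a nonnegative divergence that vanishes exactly on pairs of equal distributions. The loss at state $s$ is
$$\ell(w;s):=D\big(\pi_w(\cdot|s),\pi_e(\cdot|s)\big).$$
Write $p_t^\tau$ and $p_e^\tau$ for the state distributions at step $\tau\ge0$ under $\pi_{w_t}$ and $\pi_e$. In round $t$ the learner plays $w_t$ and observes
$$l_t(w):=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\,\mathbb E_{s\sim p_t^\tau}[\ell(w;s)].$$

### 2.1 Reduction to Online Convex Optimization

For any sequence of losses, define
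$$F_t:=\sum_{i\le t}l_i,\qquad \mathcal E_t:=\min_{w\in\mathcal W}F_t(w),\qquad R(T):=\sum_{t=1}^Tl_t(w_t)-\mathcal E_T,$$
with $F_0=0$. A *run of FTL* is any sequence of *leaders* $w_t\in\arg\min_{\mathcal W}F_{t-1}$, for $1\le t\le T+1$.

**Assumption (S).** The set $\mathcal W$ is a compact convex subset of the Euclidean unit ball $\mathbb B$. Each loss is nonnegative, convex and $1$-smooth on $\mathbb R^d$.

In OIL we impose (S) on every $\ell(\cdot\,;s)$, and $l_t$ inherits it. For $L$-smooth losses on a ball of radius $R_0$, all losses should be read in units of $LR_0^2$.

We call $\mathcal E_T$ the *interpolation error*. Subtracting $\inf l_t$ from $l_t$ changes neither the leaders nor the regret. After this subtraction, $\mathcal E_T$ is the quantity $\sum_t\epsilon_t^2$ of Lavington et al., with each term measured from the unconstrained infimum. If the class contains the expert, then $\mathcal E_T=0$.

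## 3 Follow-the-Leader in Imitation Learning

Under (S), if the class contains the expert, every state loss is at most $2$ on $\mathcal W$. The theorem of Lavington et al. then gives $R(T)=O(H)$. The following result, proved in Appendix B, gives the best possible improvement.

**Theorem 3.1 (FTL – Horizon Dependence).** *Assume (S), and suppose that $\pi_e=\pi_{w_e}$ for some $w_e\in\mathcal W$. Then every run of FTL satisfies*
$$R(T)\le162\min\{T,H\}^\alpha .$$
*Conversely, for all $d$, $T$ and $\gamma$, there is such an instance, with finitely many states and deterministic transitions, on which some run of FTL satisfies*
$$R(T)\ge\tfrac1{175}\min\{T,H\}^\alpha .$$

If $d+1\ge\log_2H$, then $H^\alpha\ge H/16$, so the $O(H)$ bound is tight. The hard instance uses a single ReLU unit as its policy and the squared action error as its loss.

The exponent has a geometric source. A leader can incur loss of order $r^2$ only if it lies at distance at least of order $r$ from the convex hull of all later leaders. This can happen about $r^{-(d+1)/2}$ times, and no more (Lemmas A.1 and A.2). The total loss $r^{2-(d+1)/2}$ stays bounded as $r\to0$ exactly when $d\le3$.

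**The role of ties.** Under exact interpolation, a lower bound must involve a choice among leaders. Indeed, the sets of leaders are nested and convex, so the minimum-norm leaders satisfy
$$2l_t(w_t)\le\|w_{t+1}-w_t\|^2\le\|w_{t+1}\|^2-\|w_t\|^2$$
and have regret at most $1/2$. This protection disappears under any interpolation error. Appendix B.3 shows that an arbitrarily small perturbation of our instance makes every update unique and preserves the lower bound.

## 4 Follow-the-Leader Without an MDP

We now allow any losses satisfying (S). The results in this section are proved in Appendix C.

**Theorem 4.1 (FTL – Interpolation Error).** *Assume (S).*

*(a) Every run of FTL satisfies*
$$R(T)\le\sum_{t=1}^Tl_t(w_t)\le324\,T^\alpha+4(d+1)\log_2(2T)\,\mathcal E_T .$$

*(b) Let $T\ge2$ and $0\le E\le T/(d+1)^2$. There are a domain, a fixed loss sequence with $\mathcal E_T\le E$, and a run of FTL such that*
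$$R(T)\ge\max\{T^\alpha/64,\ dE/5\}.$$
*If $E>0$, the losses can be chosen so that this holds for every run.*

Thus FTL falls short of the FTRL bound $O(1+\sqrt{\mathcal E_T})$ in both terms. For $d\ge8$ we have $\alpha>1/2$. In these dimensions, FTL on interpolating losses can be worse than FTRL on arbitrary bounded losses.

The difficulty in part (a) is that, when $\mathcal E_T>0$, later leaders can return to regions penalized by an earlier loss. We control these returns with the next lemma.

**Lemma 4.2 (Maximal Be-the-Leader).** *For nonnegative differentiable convex losses on a compact convex subset of $\mathbb R^d$, every run of FTL satisfies*
$$\sum_{i=1}^T\ \max_{i<t\le T+1}l_i(w_t)\le2(d+1)\log_2(2T)\,\mathcal E_T .$$

The usual be-the-leader lemma (Kalai and Vempala, 2005) states that $\sum_il_i(w_{i+1})\le\mathcal E_T$. Lemma 4.2 allows each loss to be evaluated at its own worst future leader.

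When the interpolation error grows linearly, we can remove the logarithm and identify the coefficient.

**Theorem 4.3 (FTL – Exact Coefficient).** *Fix $d$. Assume (S), and suppose that $l_t\le1$ on $\mathcal W$. Then, uniformly over domains, losses and runs,*
$$R(T)\le d\,\mathcal E_T+o(T).$$
*This is false if the coefficient $d$ is replaced by any smaller number.*

In particular, for bounded losses in fixed dimension, FTL has sublinear regret whenever $\mathcal E_T=o(T)$.

**Solving the subproblem inexactly.** Optimization error behaves differently from interpolation error.

**Theorem 4.4 (Inexact FTL).** *Assume (S), $\mathcal E_T=0$ and $0<\delta\le T$. Any sequence in $\mathcal W$ with $F_{t-1}(w_t)\le\delta$ for all $t\le T$ satisfies*
$$R(T)\le324\,T^\alpha+1944\,\delta^{4/(d+5)}\,T^{(d+1)/(d+5)} .$$
*For all $d$, $T\ge2$ and such $\delta$, this bound is attained up to a universal constant.*

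For example, take $d=3$. A unit of interpolation error gives regret $O(\log T)$, whereas a unit tolerance in each subproblem can give regret $\Theta(\sqrt T)$.

## 5 Other Related Work

Yan et al. (2021) obtain fast OIL rates for mirror descent and regularized methods, building on Srebro et al. (2010). Their results do not cover FTL. Cheng and Boots (2018) give tight last-iterate rates for FTL in imitation learning under strong convexity. Li and Zhang (2022) show that proper learners can have linear regret for a nonrealizable classification-based policy class.

Curvature of the domain can replace curvature of the losses in the analysis of FTL (Huang et al., 2017). We assume neither. For $N$ experts, the greedy algorithm has loss at most about $N$ times that of the best expert (Blum and Mansour, 2007). Theorem 4.3 extends this fact to smooth convex losses on arbitrary convex domains. Our lower bound of order $dE$ is a smoothed form of the standard cyclic example for experts.

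Losses supported on spherical caps appear in lower bounds for empirical risk minimization (Feldman, 2016). A related construction shows that Kelley's method is slow (Nesterov, 2004, Section 3.3.2). Burla and Livni (2026) show that all empirical risk minimizers can fail in high-dimensional stochastic problems. Our results concern online regret and give matching rates in every dimension.

Several of our tools are borrowed. Sequences separated from successive convex hulls were studied by Artstein et al. (2004) under the name *convexified packing*. Lemma A.1 enlarges a convex body by a ball, as in polytope approximation (Dudley, 1974), and we claim no priority for that elementary estimate. Lemma 4.2 combines Rademacher–Menshov dyadic chaining with the barycentric spanners of Awerbuch and Kleinberg (2008), whose exchange procedure we use for Theorem 4.3. The counting step in Theorem 4.4 follows the eluder-dimension argument of Russo and Van Roy (2013).

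## 6 Discussion

For smooth convex losses, interpolation guarantees constant regret for FTL only up to dimension three. In higher dimensions the regret can grow polynomially, and the OIL structure stops this growth after about $H$ rounds. Regularization therefore gives a polynomial worst-case improvement even when the class contains the expert.

Three questions remain open. (i) We do not know whether the logarithm in Theorem 4.1(a) is necessary. (ii) Our OIL lower bound uses the squared action error, and a smaller horizon exponent may hold for the KL divergence. (iii) Theorem 3.1 uses population losses, and we have not determined the rate for sampled trajectories.

---

# Supplementary Material

**Organization of the Appendix.** Appendix A contains definitions and geometric lemmas. Appendix B proves Theorem 3.1. Appendix C proves the results of Section 4.

## A Definitions and Geometric Lemmas

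Put $p:=(d+1)/2$, so that $\alpha=\max\{0,1-2/p\}$.

A function is $1$-smooth if its gradient is $1$-Lipschitz. A nonnegative $1$-smooth function $l$ on $\mathbb R^d$ satisfies $\|\nabla l\|^2\le2l$. Substituting this into the quadratic upper bound at $y$ gives
$$l(x)\le\tfrac12\Big(\sqrt{2l(y)}+\|x-y\|\Big)^2\le2l(y)+\|x-y\|^2. \tag{1}$$

**Lemma A.1 (Distances to Future Hulls).** *Let $x_1,\dots,x_{n+1}\in\mathbb B$, and let $r_t$ be the distance from $x_t$ to $\operatorname{conv}\{x_{t+1},\dots,x_{n+1}\}$. Then*
$$\sum_{t=1}^nr_t^p\le18^p\qquad\text{and}\qquad\sum_{t=1}^nr_t^2\le324\,n^\alpha .$$

*Proof.* Let $C_t=\operatorname{conv}\{x_t,\dots,x_{n+1}\}$. Fix $t$ with $r:=r_t>0$, and note that $r\le2$. Let $u$ be the unit vector pointing to $x_t$ from its projection onto $C_{t+1}$. Then
$$C_{t+1}+2\mathbb B\subset\{y:\langle y-x_t,u\rangle\le2-r\}.$$
Consider the ellipsoid
$$Q_t=\big\{x_t+(2-h)u+v:\ v\perp u,\ (2h/r-1)^2+2\|v\|^2/r<1\big\}.$$
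Its points satisfy $0<h<r$, so it is disjoint from $C_{t+1}+2\mathbb B$. They also satisfy $\|v\|^2\le2h$, and hence
$$(2-h)^2+\|v\|^2\le4-h(2-h)\le4.$$
Thus $Q_t\subset(C_t+2\mathbb B)\setminus(C_{t+1}+2\mathbb B)$.

It follows that the ellipsoids are disjoint subsets of $3\mathbb B$. The ellipsoid $Q_t$ has one semi-axis $r_t/2$ and $d-1$ semi-axes $\sqrt{r_t/2}$. Comparing volumes gives $\sum_t(r_t/2)^p\le3^d\le9^p$, which is the first claim.

The second claim follows from monotonicity of $\ell_p$ norms if $p\le2$, and from Hölder's inequality if $p>2$. ∎

**Lemma A.2 (Layers of Caps).** *Let $n\ge1$ and $\epsilon=n^{-1/p}/4$. There are points $x_1,\dots,x_n\in\mathbb B$, unit vectors $u_j$ and numbers $b_j>0$ such that the losses*
$$f_j(w)=\tfrac12\big(\langle u_j,w\rangle-b_j\big)_+^2$$
*satisfy (S) and*
$$f_j(0)=0,\qquad f_j(x_j)=\frac{\epsilon^2}2=\frac{n^{-2/p}}{32},\qquad f_j(x_k)=0\quad\text{for }k>j.$$

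*Proof.* By volume comparison, a maximal $2\sqrt\epsilon$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $(4\epsilon)^{-(d-1)/2}$ points. Lift it to the upper unit hemisphere in $\mathbb R^d$. Distances do not decrease, so the resulting set $U$ has pairwise inner products at most $1-2\epsilon$. For $d=1$, take $U=\{1\}$.

Consider the radii $\rho\in\{1,1-\epsilon,1-2\epsilon,\dots\}$ with $\rho\ge1/2$. There are at least $1/(2\epsilon)$ of them. Hence there are at least $(4\epsilon)^{-p}=n$ pairs $(\rho,u)$ with $u\in U$. List $n$ distinct pairs $(\rho_j,u_j)$ in order of nonincreasing radius, and set
$$x_j=\rho_ju_j,\qquad b_j=\rho_j-\epsilon>0.$$

Assumption (S) and the first two identities are immediate. Let $k>j$. If $\rho_k<\rho_j$, then $\langle u_j,x_k\rangle\le\rho_k\le b_j$. If $\rho_k=\rho_j$, then $\langle u_j,x_k\rangle\le\rho_j(1-2\epsilon)\le b_j$. In both cases $f_j(x_k)=0$. ∎

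**Lemma A.3 (Barycentric Spanner).** *Every nonempty finite set $X\subset\mathbb R^d$ has a subset $V$ of at most $d+1$ points such that every affine function $g$ satisfies*
$$\max_{x\in X}|g(x)|\le\sum_{v\in V}|g(v)|.$$

*Proof.* Among the vectors $(1,x)$ with $x\in X$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, each $(1,x)$ has coefficients in $[-1,1]$ in this basis. The claim follows because $g(x)$ is linear in $(1,x)$. ∎

**Lemma A.4 (Removing Ties).** *Let $y_1,\dots,y_t\in\mathcal W\subset\mathbb B$ and $c_1,\dots,c_t>0$. Suppose that $y_t$ minimizes a continuous convex function $f$ on $\mathcal W$. Then $f(w)+\frac12\sum_ic_i\|w-y_i\|^2$ has a unique minimizer $z$ on $\mathcal W$, and*
$$\|z-y_t\|^2\le\frac{4(c_1+\dots+c_{t-1})}{c_t}.$$

*Proof.* Uniqueness follows from strong convexity. Compare the objective at $z$ and at $y_t$, and use $f(z)\ge f(y_t)$. This gives
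$$c_t\|z-y_t\|^2\le\sum_ic_i\|z-y_i\|^2\le\sum_ic_i\|y_t-y_i\|^2\le4\sum_{i<t}c_i.\qquad∎$$

## B Proof of Theorem 3.1

### B.1 Upper Bound

Since the class contains the expert, $l_i(w_t)=0$ whenever $i<t$.

We first repeat the induction of Lavington et al. We claim that, for every $0\le\tau\le t-2$, the policy $\pi_{w_t}$ agrees with $\pi_e$ at $p_e^\tau$-almost every state. The claim is vacuous for $t=1$. If it holds for $t$, then $p_t^\tau=p_e^\tau$ for $\tau\le t-1$. Since $l_t(w_{t+1})=0$, the policy $\pi_{w_{t+1}}$ agrees with the expert almost everywhere under each of these distributions. This proves the claim for $t+1$.

Consequently, the steps $\tau\le t-2$ contribute nothing to $l_t(w_t)$.

Let $y_t$ be the projection of $w_t$ onto $\operatorname{conv}\{w_{t+1},\dots,w_{T+1}\}$, and let $r_t=\|w_t-y_t\|$. Convexity gives $l_t(y_t)=0$. Thus $\ell(y_t;s)=0$ for $p_t^\tau$-almost every $s$ and every $\tau$. At these states, (1) gives $\ell(w_t;s)\le r_t^2/2$. Therefore
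$$l_t(w_t)\le(1-\gamma)\sum_{\tau\ge t-1}\gamma^\tau\,\frac{r_t^2}2=\frac{\gamma^{t-1}r_t^2}2 .$$

If $d\le3$, Lemma A.1 gives $R(T)\le162$. If $d\ge4$, apply Hölder's inequality with exponents $1/\alpha$ and $p/2$, followed by Lemma A.1:
$$R(T)\le\frac12\Big(\sum_{t=1}^T\gamma^{(t-1)/\alpha}\Big)^\alpha\Big(\sum_{t=1}^Tr_t^p\Big)^{2/p}\le162\min\{T,H\}^\alpha .$$
The last step uses $\gamma^{1/\alpha}\le\gamma$.

### B.2 Lower Bound

Take $n=1$ if $d\le3$, and $n=\min\{T,\lfloor H\rfloor\}$ otherwise. Let $\mathcal W=\mathbb B$, and take $\epsilon,x_j,u_j,b_j,f_j$ from Lemma A.2. Define the instance as follows.

- The states are $1,\dots,n+1$. The initial state is $1$, and state $n+1$ is absorbing.
- Actions are real numbers. From state $j\le n$, an action $a\le\epsilon/2$ leads to state $j+1$. Any other action leaves the agent at $j$.
- The policy $\pi_w$ plays $(\langle u_j,w\rangle-b_j)_+$ at state $j\le n$, and plays $0$ at state $n+1$.
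- The expert is $\pi_0$, which always plays $0$.
- The divergence is half the squared $2$-Wasserstein distance. Thus $\ell(\cdot\,;j)=f_j$ for $j\le n$.

The policy $\pi_{x_t}$ plays $0$ at states $1,\dots,t-1$. It reaches state $t$ at step $t-1$ and then plays $\epsilon$ forever. Playing $w_t=x_t$ therefore generates the loss
$$l_t=\gamma^{t-1}f_t+(1-\gamma)\sum_{j<t}\gamma^{j-1}f_j .$$
This loss vanishes at $0$ and at every $x_k$ with $k>t$. Hence $x_1,\dots,x_n,0,0,\dots$ is a run of FTL.

For $t\le n$ we have $\gamma^{t-1}\ge(1-1/H)^{H-1}\ge1/e$. Since $\lfloor H\rfloor\ge H/2$,
$$R(T)\ge\frac{n^{1-2/p}}{32e}\ge\frac{\min\{T,H\}^\alpha}{64e}>\frac{\min\{T,H\}^\alpha}{175}.\qquad∎$$

### B.3 An Instance with Unique Updates

Put $x_{n+1}=0$ and fix $\eta\in(0,1)$. At each state $j\le n$, append the vector $\eta^{(n+1-j)/2}(w-x_{j+1})$ to the action of $\pi_w$. The transitions ignore this component, and the expert sets it to zero. The state loss becomes
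$$f_j(w)+\tfrac12\eta^{n+1-j}\|w-x_{j+1}\|^2 .$$
It is strongly convex, $(1+\eta)$-smooth, and at most $\eta/2$ at $w=0$. Every policy visits state $1$, so every update is unique.

Start from $w_1=x_1$. Any parameter within $\epsilon/4$ of $x_i$ generates the same state sequence as $x_i$. Suppose that $\|w_i-x_i\|\le\epsilon/4$ for all $i\le t$, where $t\le n$. Then $F_t$ is a combination of the first $t$ state losses, with positive weights that do not depend on $\eta$. Lemma A.4 gives $\|w_{t+1}-x_{t+1}\|^2=O(\eta)$.

By induction, $w_t\to x_t$ for all $t\le n$ as $\eta\to0$. The loss over the first $n$ rounds therefore converges to its value in B.2, while $\mathcal E_T\le\eta T/2$. Hence the strict lower bound in B.2 holds for all sufficiently small $\eta$.

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

Write $z_t=w_{t+1}$, so that $F_t(z_t)=\mathcal E_t$. The sequence $\mathcal E_t$ is nondecreasing. Extend it by setting $\mathcal E_t=\mathcal E_T$ for $t>T$.

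**Affine minorants.** For $1\le i\le T$ and $0\le a\le T$, define
$$A_{i,a}(x)=\begin{cases}l_i(z_a)+\langle\nabla l_i(z_a),x-z_a\rangle,&i\le a,\\0,&i>a.\end{cases}$$
Convexity and nonnegativity give $A_{i,a}\le l_i$. First-order optimality of $z_a$ gives $\sum_iA_{i,a}\ge\mathcal E_a$ on $\mathcal W$. Hence, for $a\le t$,
$$\sum_{i\le t}\big|l_i(z_t)-A_{i,a}(z_t)\big|\le\mathcal E_t-\mathcal E_a. \tag{2}$$
Let $a\le c\le t$. Apply (2) to both $a$ and $c$, and note that both minorants vanish for $i>t$. The triangle inequality yields
$$\sum_{i=1}^T\big|A_{i,c}(z_t)-A_{i,a}(z_t)\big|\le2(\mathcal E_t-\mathcal E_a). \tag{3}$$

**One dyadic block.** For $1\le c\le T$, let $q(c)$ be the largest power of two dividing $c$. Define
$$g_{i,c}=A_{i,c}-A_{i,c-q(c)},\qquad X_c=\{z_t:\ c\le t<c+q(c),\ t\le T\}.$$
Apply Lemma A.3 to $X_c$, and then apply (3) at each of the at most $d+1$ selected points. We obtain
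$$\sum_{i=1}^T\max_{X_c}|g_{i,c}|\le2(d+1)\big(\mathcal E_{c+q(c)}-\mathcal E_{c-q(c)}\big). \tag{4}$$

**Chaining.** Fix $i\le t\le T$. Set $c_0=t$ and $c_{k+1}=c_k-q(c_k)$, stopping at $0$. Each step deletes the lowest nonzero binary digit, so $z_t\in X_{c_k}$ whenever $c_k>0$. Since $A_{i,0}=0$,
$$l_i(z_t)=A_{i,t}(z_t)=\sum_{k:\,c_k>0}g_{i,c_k}(z_t)\le\sum_{c=1}^T\max_{X_c}|g_{i,c}|.$$
The right side does not depend on $t$. Maximize over $t$, sum over $i$, and use (4):
$$\sum_{i=1}^T\max_{i\le t\le T}l_i(z_t)\le2(d+1)\sum_{c=1}^T\big(\mathcal E_{c+q(c)}-\mathcal E_{c-q(c)}\big).$$
The indices with a given value $q(c)=q$ are $q,3q,5q,\dots$, so their terms telescope to at most $\mathcal E_T$. There are at most $\log_2(2T)$ values of $q$. ∎

### C.2 Proof of Theorem 4.1

**Part (a).** Let $y_t$ be the projection of $w_t$ onto $\operatorname{conv}\{w_{t+1},\dots,w_{T+1}\}$. By (1) and convexity,
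$$l_t(w_t)\le2\max_{t<k\le T+1}l_t(w_k)+\|w_t-y_t\|^2 .$$
Sum over $t$, and apply Lemmas 4.2 and A.1.

**Part (b).** We give two constructions, both with $l_1=0$, and then remove their ties.

*Caps.* Take $n=1$ if $d\le3$, and $n=T-1$ otherwise. On $\mathcal W=\mathbb B$, use the losses $f_1,\dots,f_n$ of Lemma A.2 in rounds $2,\dots,n+1$, and zero losses afterwards. Then $\mathcal E_T=0$, and $x_j$ is a leader in round $j+1$. A run through these points has
$$R(T)=n^{1-2/p}/32>T^\alpha/64 .$$
This settles the case $E=0$.

*Simplex.* Let $\mathcal W$ be the probability simplex with coordinates $w^0,\dots,w^d$. Identify its affine hull isometrically with $\mathbb R^d$, placing the origin at the centroid. Then $\mathcal W\subset\mathbb B$. For $\beta>0$, define
$$\phi(x)=\begin{cases}\frac12(x+\beta)_+^2,&x\le0,\\ \beta x+\beta^2/2,&x\ge0.\end{cases}$$
For $t\ge2$, set $l_t(w)=\phi(w^{j_t})$, where $j_t=t\bmod(d+1)$. These losses satisfy (S) and are affine on $\mathcal W$.

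Before round $t$, the coordinate $j_t$ is among those used least often, so its vertex is a leader. This vertex has loss $\beta+\beta^2/2$, whereas the centroid has loss $\beta/(d+1)+\beta^2/2$. Therefore
$$R(T)\ge\frac{(T-1)\beta d}{d+1},\qquad\mathcal E_T\le\frac{(T-1)\beta}{d+1}\Big(1+\frac{(d+1)\beta}2\Big). \tag{5}$$
For $E>0$, choose $\beta=(d+1)E/(2T)$, which is at most $1/(2(d+1))$. Then $\mathcal E_T\le5E/8$ and $R(T)\ge dE/4$.

*Removing ties.* Let $E>0$. One of the two constructions has $\mathcal E_T<E$ and a run $(w_t)$ with regret strictly above $\max\{T^\alpha/64,dE/5\}$. For $\eta\in(0,1)$, replace its losses by
$$l_t^\eta(w)=\frac{l_t(w)+\frac12\eta^{T+1-t}\|w-w_{t+1}\|^2}{1+\eta}.$$
These losses satisfy (S). By Lemma A.4, the new leader in each round $t\ge2$ is unique, and its squared distance from $w_t$ is at most $4\eta/(1-\eta)$.

As $\eta\to0$, the new losses converge uniformly on $\mathcal W$ to the old ones. The regret and the interpolation error therefore converge to their old values. Since $l_1=0$, this convergence is uniform in the initial point. Any sufficiently small $\eta$ proves the claim. ∎

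### C.3 Proof of Theorem 4.3

For $0\le d'<d$, choose a fixed $\beta\le1/2$ such that $d'(1+(d+1)\beta/2)<d$. Then (5) gives $R(T)-d'\mathcal E_T=\Omega(T)$, so the coefficient cannot be reduced.

For the upper bound, fix $\eta\in(0,1)$ and let $n=\lceil\sqrt T\rceil$. Write
$$B_i(x,y)=l_i(x)-l_i(y)-\langle\nabla l_i(y),x-y\rangle .$$
On $\mathcal W\times\mathcal W$ we have $0\le B_i\le2$. Moving each argument by at most $\eta$ changes $B_i$ by at most $5\eta$. This follows from $\|\nabla_xB_i\|\le2$ and the identity
$$B_i(x,y)-B_i(x,y')=B_i(y',y)+\langle\nabla l_i(y')-\nabla l_i(y),x-y'\rangle .$$

**A basis of future leaders.** Split the rounds into $\lceil T/n\rceil$ consecutive blocks of length at most $n$. Process each block backwards while maintaining a basis $v_0,\dots,v_d$ of $\mathbb R^{d+1}$. Initialize it to $\eta$ times the standard basis.

At round $t$, write $(1,w_t)=\sum_j\lambda_jv_j$. If some $|\lambda_j|>1+\eta$, replace one such $v_j$ by $(1,w_t)$, and call $t$ an *exchange round*.

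Each exchange multiplies the absolute determinant by more than $1+\eta$. The absolute determinant starts at $\eta^{d+1}$ and, by Hadamard's inequality, never exceeds $2^{(d+1)/2}$. Hence each block has at most $K$ exchange rounds, where $K$ depends only on $d$ and $\eta$. Their total loss over all blocks is at most $K\lceil T/n\rceil$.

Let $b_j(t)>t$ be the round whose leader occupies position $j$ just before $t$ is processed. It is undefined if that position still holds its initial vector. Terms with undefined indices are omitted below.

Suppose that $t$ is not an exchange round. Regard the tangent of $l_t$ at $w_t$ as a linear function of $(1,w)$. Its coefficients have absolute value at most $3$, because $l_t(w_t)\le1$ and $\|\nabla l_t(w_t)\|\le\sqrt2$. Its value at $(1,w_b)$ is $l_t(w_b)-B_t(w_b,w_t)$. Expanding $(1,w_t)$ in the basis gives
$$l_t(w_t)\le(1+\eta)\sum_{j=0}^d\Big[l_t(w_{b_j(t)})+B_t(w_{b_j(t)},w_t)\Big]+6(d+1)\eta. \tag{6}$$

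**The loss terms.** Fix $j$. The rounds with $b_j(t)=b$, if there are any, form an interval $[a,b-1]$. On this interval,
$$\sum_{t=a}^{b-1}l_t(w_b)=F_{b-1}(w_b)-F_{a-1}(w_b)\le\mathcal E_{b-1}-\mathcal E_{a-1}.$$
These intervals are disjoint, so $\sum_tl_t(w_{b_j(t)})\le\mathcal E_T$.

**The Bregman terms.** Partition $\mathbb B$ into $N=N(d,\eta)$ cells of diameter at most $\eta$. For fixed $j$, group the rounds by the pair of cells containing $w_{b_j(t)}$ and $w_t$.

Let $k$ be the last round in a group, and let $b=b_j(k)$. By (2) and the bound $l_t\le1$,
$$\sum_{i<k}B_i(w_b,w_k)\le\mathcal E_{b-1}-\mathcal E_{k-1}\le b-k\le n .$$
Every round $t$ in the group satisfies $B_t(w_{b_j(t)},w_t)\le B_t(w_b,w_k)+5\eta$. Summing over the at most $N^2$ groups gives
$$\sum_tB_t(w_{b_j(t)},w_t)\le N^2(n+2)+5\eta T .$$

**Conclusion.** Substitute both estimates into (6), add the exchange rounds, and use $\mathcal E_T\le T$. This gives
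$$\sum_{t=1}^Tl_t(w_t)\le(d+1)\mathcal E_T+17(d+1)\eta T+2(d+1)N^2(n+2)+K\lceil T/n\rceil .$$
For fixed $d$ and $\eta$, the last two terms are $O(\sqrt T)$. Since $\eta$ is arbitrary, subtracting $\mathcal E_T$ proves the theorem. ∎

### C.4 Proof of Theorem 4.4

**Upper bound.** Let $w^*\in\mathcal W$ be a common zero of the losses. Let $r_t$ be the distance from $w_t$ to $\operatorname{conv}\{w_{t+1},\dots,w_T,w^*\}$. The loss $l_t$ is at most $\delta$ on this hull, so (1) gives $l_t(w_t)\le2\delta+r_t^2$.

Put $S_\lambda=\{t:l_t(w_t)>\lambda\}$. By Lemma A.1,
$$R(T)\le\sum_tr_t^2+\sum_t\min\{l_t(w_t),2\delta\}\le324\,T^\alpha+\int_0^{2\delta}|S_\lambda|\,d\lambda. \tag{7}$$

Fix $0<\lambda\le2\delta$. Say that two rounds $i<t$ in $S_\lambda$ *conflict* if $l_i(w_t)>\lambda/4$. Each round conflicts with at most $4\delta/\lambda$ earlier rounds. Greedy coloring therefore splits $S_\lambda$ into at most $1+4\delta/\lambda\le6\delta/\lambda$ classes with no conflicts.

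List the iterates of one class in order, followed by $w^*$. For each round $i$ in the class, $l_i$ is at most $\lambda/4$ on the hull of the later points. By (1), the squared distance from $w_i$ to that hull exceeds $\lambda/2$. Lemma A.1 then bounds the size of the class by $(648/\lambda)^{p/2}$. Hence
$$|S_\lambda|\le\min\big\{T,\ \delta(648/\lambda)^{1+p/2}\big\}=T\min\big\{1,\ (\lambda_0/\lambda)^{1+p/2}\big\},$$
where $\lambda_0=648(\delta/T)^{2/(p+2)}$.

The integral in (7) is thus at most $(1+2/p)T\lambda_0\le3T\lambda_0$. Since $2/(p+2)=4/(d+5)$, this proves the upper bound.

**Lower bound.** Theorem 4.1(b) with $E=0$ supplies the term $T^\alpha$. For the other term, apply Lemma A.2 with
$$n=\big\lceil(T/\delta)^{p/(p+2)}\big\rceil .$$
For $j=1,2,\dots$, play $x_j$ against the loss $f_j$ for $\lceil T/n\rceil$ consecutive rounds, stopping after $T$ rounds in total.

At $x_j$, the only nonzero past losses are earlier copies of $f_j$, and there are at most $T/n$ of them. Hence
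$$F_{t-1}(w_t)\le\frac Tn\cdot\frac{n^{-2/p}}{32}\le\delta ,$$
so the sequence is admissible. Since $\delta\le T$, we have $n\le2(T/\delta)^{p/(p+2)}$. Using $p\ge1$, we conclude that
$$R(T)=\frac{T\,n^{-2/p}}{32}\ge\frac1{128}\,\delta^{4/(d+5)}\,T^{(d+1)/(d+5)} .$$
The larger of the two lower bounds matches the upper bound up to a universal constant. ∎
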